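# Hardness of Probabilistic Goal Markov Decision Processes by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In a probabilistic goal Markov decision process, a policy is judged by the probability that its total reward reaches a given target. Xu and Mannor showed that the associated decision problem is NP-hard for each of six policy classes. We prove this theorem in a few lines, using one state, one action and fair coins. The total reward is symmetric about zero, so it is nonnegative with probability above one half exactly when it can equal zero, and deciding whether it can is the Partition problem. The reduction is many-one, is polynomial in the ordinary binary encoding, and treats all six classes at once.

## 1 Introduction

The total reward $X_\pi$ earned by a policy $\pi$ in a Markov decision process (MDP) is a random variable. When there is a quota or a deadline to meet, its mean matters less than the probability $\Pr(X_\pi\ge V)$ of reaching a target $V$. This is the *probabilistic goal* criterion of [Xu and Mannor, 2011]. Their main complexity result, Theorem 2 of that paper, says that it is NP-hard to decide whether some policy makes this probability at least a given $\alpha$. Our purpose is to prove that theorem more simply.

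Stronger lower bounds have since been obtained. For acyclic MDPs and policies that observe the accumulated cost, the analogous budget problem is PSPACE-complete, by a more delicate reduction from quantified subset sum [Haase and Kiefer, 2015]. The same paper shows PP-hardness under Turing reductions for acyclic Markov chains. A similar PP-hardness result holds for quantile evaluation with two states and one action [Alipour-Vaezi *et al.*, 2026].

For NP-hardness itself, two earlier proofs are the natural points of comparison. The first is Xu and Mannor's reduction from Knapsack. It converts item weights $w_i$ into survival probabilities $2^{-w_i}$, adds a penalty state, and matches deterministic policies with item sets. A separate derandomization theorem then covers the randomized classes. As a binary fraction, $2^{-w_i}$ takes about $w_i$ bits, so this reduction is polynomial only if probabilities may be written in a succinct form such as exponent notation.

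The second proof is the simplest we know of, and the closest to ours. It passes through the $k$th Largest Subset problem, which asks whether at least $k$ subsets of some given integers have sum at most $B$. Including each integer on the toss of a fair coin turns this into a question about a tail probability. Versions of this step appear in [Guérin and Orda, 1999; Laroussinie and Sproston, 2005; Randour *et al.*, 2017]. The step is only a restatement, and the work lies in the hardness of $k$th Largest Subset. That is proved by a Turing reduction, which recovers a subset count by binary search and compares it with the count at the adjacent threshold [Johnson and Kashdan, 1978; Garey and Johnson, 1979, p. 115; Haase and Kiefer, 2016].

We keep the fair coins of the second proof and remove both the intermediate problem and the binary search. At the center of a symmetric distribution, the tail probability of a no-instance is known in advance to be $1/2$, so there is nothing to search for. The symmetry identity involved is elementary and standard. Signed sums have also encoded Partition before: a controller picks the signs in [Mannor and Tsitsiklis, 2011], and they are random in the hardness proof for Khintchine constants in [Gopalan *et al.*, 2015]. We are not aware of an earlier proof of the present theorem by this identity. The paper offers:

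1. A direct many-one reduction from Partition that proves the full theorem with no auxiliary lemma.
2. Short variations that cover time-homogeneous MDPs with deterministic rewards, the task of finding an optimal policy, and coNP-hardness.

A small example shows the idea. A gambler makes three fair bets and hopes at least to break even. With stakes $1,2,4$, the eight outcomes are $\pm1,\pm3,\pm5,\pm7$, and the chance of success is $4/8$. With stakes $1,2,3$, they are $0,0,\pm2,\pm4,\pm6$, and the chance is $5/8$. The excess over one half reveals that $1+2=3$.

## 2 Setup

We use the model of [Xu and Mannor, 2011]. An MDP consists of

- a finite horizon $T$, with stages $t=1,\dots,T$;
- a finite state set $\mathcal S$, containing an initial state $s_0$;
- a finite action set $\mathcal A_s$ for each state $s$;
- a finite reward set $\mathcal R$, whose largest absolute value is denoted by $K$;
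- distributions $p_t(\cdot\mid s,a)$ on $\mathcal S$ and $g_t(\cdot\mid s,a)$ on $\mathcal R$.

When action $a$ is taken in state $s$ at stage $t$, the next state and the reward are drawn from these two distributions, independently of each other and of the past. The input lists the distributions stage by stage, and all numbers are fractions of binary integers.

A deterministic policy may observe the stage and the state ($\Pi^{t,s}$), these and the accumulated reward ($\Pi^{t,s,x}$), or the entire history ($\Pi^h$). Allowing randomization gives $\Pi^{t,s,u}$, $\Pi^{t,s,x,u}$ and $\Pi^{h,u}$. Throughout, $\Pi$ is any one of these six classes.

**Problem 1 (Decision problem $D(\Pi)$).** *The input is an MDP, a target $V$ and a level $\alpha\in(0,1)$. Decide whether some $\pi\in\Pi$ satisfies $\Pr(X_\pi\ge V)\ge\alpha$.*

**Problem 2 (Policy optimization).** *The input is an MDP and a target $V$. Output a policy in $\Pi$ for which $\Pr(X_\pi\ge V)$ is largest.*

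The only external result we use is the NP-completeness of the following problem [Karp, 1972; Garey and Johnson, 1979].

**Problem 3 (Partition).** *The input is a list of positive integers $w_1,\dots,w_n$ in binary, with $n\ge1$. Decide whether $\sum_i\sigma_iw_i=0$ for some $\sigma\in\{-1,+1\}^n$.*

## 3 Complexity

We first prove the theorem. The variations that follow are not needed for its proof.

### 3.1 The Main Theorem

**Theorem 1.** *For each of the six classes $\Pi$, the problem $D(\Pi)$ is NP-hard under polynomial-time many-one reductions. This holds even for MDPs with one state and one action.*

*Proof.* Given a Partition instance $w_1,\dots,w_n$, take one state, one action and $T=n$. Let the reward at stage $t$ be $+w_t$ or $-w_t$, each with probability $1/2$. Set

$$V=0,\qquad \alpha=\frac12+\frac1{2^{n+1}}.$$

The level $\alpha$ lies in $(0,1)$ and has $O(n)$ bits, so this instance can be written down in polynomial time.

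As there is only one action, every policy in every class earns $X=\sum_t\sigma_tw_t$, where $\sigma$ is uniform on $\{-1,+1\}^n$. Since $X$ and $-X$ have the same distribution,

$$2\Pr(X\ge0)=\Pr(X\ge0)+\Pr(X\le0)=1+\Pr(X=0).\tag{1}$$

Hence $\Pr(X\ge0)\ge\alpha$ if and only if $\Pr(X=0)\ge2^{-n}$. Each sign vector has probability $2^{-n}$, so this holds if and only if some sign vector gives the sum zero, that is, if and only if the Partition instance is solvable. □

### 3.2 Variations

The instances of Xu and Mannor are time-homogeneous, have deterministic rewards, and give the controller real choices. The next result shows that the shorter proof loses nothing on these counts.

**Corollary 1.** *For each of the six classes $\Pi$:*

*(a) $D(\Pi)$ remains NP-hard when $p_t$ and $g_t$ do not depend on $t$ and all rewards are deterministic nonnegative integers.*

*(b) Problem 2 is NP-hard. Indeed, it is NP-hard to find the first action of an optimal policy.*

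*(c) $D(\Pi)$ is also coNP-hard, so it is not in NP unless $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* Let $X$ and $\alpha$ be as in the proof of Theorem 1.

(a) We record the stage and the latest coin in the state. Layer $0$ consists of $s_0$, and layer $i$ consists of $s_i^+$ and $s_i^-$ for $1\le i\le n$. From a layer $i<n$, the only action moves to a uniformly random state of layer $i+1$. Layer $n$ leads to an absorbing state. The reward is $2w_i$ in $s_i^+$ and zero in all other states. With $T=n+1$, the total reward is distributed as $X+\sum_iw_i$. Take $V=\sum_iw_i$ and the same $\alpha$.

(b) Keep $V=0$ and add a first stage, in a new initial state with two actions. Action $a$ pays zero and starts the process of Theorem 1. Action $b$ pays zero with probability $\beta=\frac12+2^{-n-2}$ and $-1$ otherwise, and leads to an absorbing state with zero reward. A policy that chooses $a$ with probability $q$ succeeds with probability

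$$q\Pr(X\ge0)+(1-q)\beta.$$

By (1), $\Pr(X\ge0)\ge\alpha>\beta$ if a partition exists, and $\Pr(X\ge0)=\frac12<\beta$ otherwise. Every optimal policy therefore has $q=1$ in the first case and $q=0$ in the second.

(c) Use the MDP of Theorem 1 with target $1$ and level $\frac12$. Since $X$ is an integer, (1) gives $\Pr(X\ge1)=\frac12-\frac12\Pr(X=0)$. This is at least $\frac12$ exactly when no partition exists. □

Xu and Mannor also consider *chance constrained* MDPs, in which one maximizes $\mathbb E(X_\pi)$ subject to $\Pr(X_\pi\ge V)\ge\alpha$. Feasibility of that problem is $D(\Pi^{h,u})$, so Theorem 1 gives its NP-hardness as well.

**Remark.** The same symmetry removes the binary search from the hardness proof for $k$th Largest Subset, whose many-one NP-hardness is recorded as unknown in [Haase and Kiefer, 2016]. Their formulation takes a set of distinct integers. Given a Partition instance, put $M=2^{n+2}$ and take the $2n$ distinct integers $Mw_i+2^i$ and $2^i$, for $1\le i\le n$. A signed sum of these has the form

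$$M\sum_i\sigma_iw_i+\sum_i(\sigma_i+\tau_i)2^i,\qquad \sigma,\tau\in\{-1,+1\}^n.$$

The second term has absolute value below $M$ and vanishes for $\tau=-\sigma$. So the new integers admit a partition exactly when the old ones do. By (1), this happens exactly when at least $2^{2n-1}+1$ of their subsets have sum at most half the total.

## 4 Pseudo-polynomial Algorithm

Xu and Mannor complement their hardness theorem with an algorithm for integer rewards (their Theorem 3). We include a proof for completeness. It is their state augmentation written as a backward recursion, and we claim no novelty for it.

**Theorem 2.** *If $\mathcal R\subset\mathbb Z$, then the maximum of $\Pr(X_\pi\ge V)$ over $\Pi^{h,u}$ is attained in $\Pi^{t,s,x}$. The maximum and a policy attaining it can be computed in time polynomial in $K$ and the input length.*

*Proof.* For states $s$ and integers $|x|\le(t-1)K$, define $F_t(s,x)$ by $F_{T+1}(s,x)=\mathbf 1_{\{x\ge V\}}$ and

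$$F_t(s,x)=\max_{a\in\mathcal A_s}\sum_{s',r}p_t(s'\mid s,a)\,g_t(r\mid s,a)\,F_{t+1}(s',x+r).$$

Fix a policy $\pi$. Let $S_t$ be the state at stage $t$ and $C_t$ the reward accumulated before that stage. Conditioning on the history and the action at stage $t$ gives

$$\mathbb E\,F_{t+1}(S_{t+1},C_{t+1})\le\mathbb E\,F_t(S_t,C_t),$$

with equality if $\pi$ always takes a maximizing action. Thus $\Pr(X_\pi\ge V)\le F_1(s_0,0)$, and a policy in $\Pi^{t,s,x}$ achieves equality.

The table has at most $(T+1)|\mathcal S|(2TK+1)$ entries. If $Q$ is the product of the denominators of the input probabilities, each entry is an integer multiple of $Q^{-2T}$ in $[0,1]$. All arithmetic is therefore on numbers of polynomial length. □

## 5 Conclusion and Discussions

The NP-hardness of probabilistic goal MDPs follows from Partition and the single identity (1). The policy class plays no role, because the difficulty is already present in evaluating one fixed policy.

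The reduction uses large rewards and an exponentially small gap in probability. For MDPs with one action, both features are to be expected: Theorem 2 handles small integer rewards, and simulation estimates the success probability to any inverse-polynomial additive error. The argument does not replace the PSPACE-hardness proof of [Haase and Kiefer, 2015], which captures the further difficulty of choosing actions adaptively.
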